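# Locality of Quadratic Programs over Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, a short proof is given for the locality theorem of Motee and Jadbabaie. The theorem concerns strongly convex quadratic programs with spatially decaying (SD) couplings whose active constraints form an onto operator. It asserts that the solution and the multipliers are affine in the parameters, with kernels that decay in space. Our proof is one weighted $\ell_2$ estimate for the optimality system. The original hypotheses, as printed, force the graph to be finite, and under them the theorem is proved with nothing added. The same proof applies to infinite graphs under a weaker summability assumption, with two provisos: multipliers must exist, and the family of decay rates must satisfy a subordination condition. The exponential, subexponential and polynomial families satisfy this condition. Counterexamples show that neither proviso can be removed.

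## I. INTRODUCTION

When a large network is operated by solving a single optimization problem, the decision at each node depends in principle on the data at every other node. Distributed implementation is plausible only if this dependence weakens with distance. For unconstrained optimal control, such behavior was studied in [2] for spatially invariant systems and in [3] for heterogeneous ones. In receding horizon control with constraints, the feedback law is the piecewise affine solution of a parametric quadratic program (QP) [4]. Theorem 4 of Motee and Jadbabaie [1] states that each affine piece inherits the spatial decay of the data. Their proof uses a Banach algebra of SD operators, a Neumann series, and a limit theorem from [3] to argue that inverses are SD. This is applied to two nested inverses, and a separate recursion determines the decay margin.

Several other routes to the decay of an inverse are known. In [6], the authors extend the polynomial approximation method of [5] to the optimality systems of finite graph-structured programs; see [7] for a recent application. This method relies on couplings of finite range. In [8]–[10], couplings of infinite range are handled by inverse-closedness theorems, under additional conditions on the weight and the index set. A third route, due to Combes and Thomas [11], is to conjugate the operator by a weight and show that the resulting perturbation is small. Discrete versions appear in [12, Theorem 10.5] and [13]. In [14], [15], exponential weights are applied in this way to the optimality systems of control problems.

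Our objective is to prove the theorem of [1] from first principles by the third route. The appendix of [1] already contains a truncated weight. It is used there in $\ell_\infty$, where the boundedness of the inverse must first be obtained from the Banach algebra argument. In $\ell_2$, that argument is unnecessary. As in [6], [14], [15], we treat the optimality system as a whole, so that only one inverse has to be localized. Following the idea behind Agmon's metric [16], we take as the weight the least cost of a chain of nodes. Our contribution is the choice of this cost. It makes the Combes–Thomas perturbation small by definition, for every coupling function and every graph, and it identifies the families of decay rates for which the theorem is true.

The scope of the result requires a comment. Assumption 1 of [1] includes the value $\alpha=0$, at which it says that the graph is finite. With this literal reading we prove the theorem as stated. Infinite graphs are clearly intended, however, and once $\alpha=0$ is excluded, both parts of the theorem have counterexamples. We prove the infinite-dimensional theorem whenever the multipliers that it refers to exist and the family of decay rates is *subordinate* (Definition 5). For the class of problems in which the adjoint of the constraint operator is also SD, as the proof in [1] takes for granted, subordination is necessary as well as sufficient.

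Sections II and III fix the notation and the problem. The weighted estimate is established in Section IV, and the theorem is deduced from it in Section V. The appendix deals only with the two provisos.

## II. PRELIMINARIES

The spatial domain $\mathbb G$ is a countable set of nodes with a metric $d$. The Hilbert space $\ell_2$ consists of the sequences $x=(x_k)_{k\in\mathbb G}$, $x_k\in\mathbb R^{n_k}$, with $\|x\|^2=\sum_k|x_k|^2<\infty$. The same symbol is used for any choice of the dimensions $n_k\ge0$. The relation $\preceq$ is componentwise.

Operators are bounded on $\ell_2$. We write $\|\mathcal Q\|$ for the induced norm, $\mathcal Q^*$ for the adjoint, and $[\mathcal Q]_{ki}$ for the blocks of $\mathcal Q$. An operator is *positive definite* if it is self-adjoint and $\langle x,\mathcal Qx\rangle\ge m\|x\|^2$ for some $m>0$ and all $x$.

We use the Schur test in the following form. Let $(a_{lj})$ and $(a'_{lj})$ be nonnegative scalar matrices, the first with row sums at most $R$ and the second with column sums at most $R'$. Then

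$$\Big\|\Big(\sqrt{a_{lj}a'_{lj}}\Big)_{l,j}\Big\|\le\sqrt{RR'}.\tag{1}$$

Indeed, the Cauchy–Schwarz inequality gives

$$\sum_l\Big(\sum_j\sqrt{a_{lj}a'_{lj}}\,|u_j|\Big)^2\le R\sum_{l,j}a'_{lj}u_j^2\le RR'\|u\|^2.$$

## III. PROBLEM SETUP

Let $\mathcal P$ be positive definite and let $b,c\in\ell_2$. The problem under study is

$$\inf_{x\in\ell_2}\ \tfrac12\langle x,\mathcal Px\rangle+\langle c,x\rangle\qquad\text{subject to}\qquad\mathcal Gx\preceq b.\tag{2}$$

Fix a set of scalar constraints. Let $\mathcal E$ be the block-diagonal operator that retains the corresponding coordinates, and put $\tilde{\mathcal G}=\mathcal E\mathcal G$. We denote by $\mathbb B$ the set of all $b$ for which (2) has an optimal solution $\bar x$ whose active constraints are exactly the chosen ones.

A *Lagrange multiplier* at $\bar x$ is a vector $\lambda\in\ell_2$, $\lambda\succeq0$, that vanishes on the inactive constraints and satisfies

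$$\mathcal P\bar x+c+\mathcal G^*\lambda=0.\tag{3}$$

## IV. SPATIALLY DECAYING OPERATORS

### A. Definitions

The first three definitions follow [1].

*Definition 1:* A *coupling characteristic function* is a continuous nondecreasing map $\chi:[0,\infty)\to[1,\infty)$ with $\chi(0)=1$ and $\chi(s+t)\le\chi(s)\chi(t)$.

*Definition 2:* A *one-parameter family* $\mathscr C=(\chi_\alpha)_{\alpha\ge0}$ consists of coupling characteristic functions that start from $\chi_0=1$, increase with $\alpha$, and depend continuously on $\alpha$, uniformly on bounded sets of $s$.

We call $\mathscr C$ a *power family* if $\chi_\alpha=\chi_1^\alpha$. Examples are $e^{\alpha s}$, $e^{\alpha s^p}$ with $0<p<1$, and $(1+s)^\alpha$.

*Definition 3:* For $\tau>0$, the class $\mathcal S_\tau$ of SD operators consists of those $\mathcal Q$ for which

$$\|\mathcal Q\|_\tau:=\sup_k\sum_i\|[\mathcal Q]_{ki}\|\,\chi_\tau(d(k,i))<\infty.$$

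In [1] this norm is written as a supremum over $\alpha<\tau$. The two expressions agree by monotone convergence.

*Assumption 1:* $\displaystyle S:=\sup_k\sum_i\chi_\tau(d(k,i))^{-1}<\infty$.

This is weaker than the assumption of [1], which requires the same summability of $\chi_\alpha^{-1}$ for all small $\alpha$.

*Definition 4:* Fix a coupling characteristic function $\chi$ and a number $\varepsilon>0$. A *chain* is a finite sequence of nodes $j_0,\dots,j_n$, $n\ge0$, and its *cost* is

$$\prod_{m=1}^n\big(1+\varepsilon\chi(d(j_{m-1},j_m))\big).$$

The infimum of the costs of all chains from $k$ to $i$ is denoted by $\rho_\varepsilon(k,i)$.

By definition,

$$\rho_\varepsilon\ge1,\qquad\rho_\varepsilon(i,i)=1,\qquad\rho_\varepsilon(l,i)\le\big(1+\varepsilon\chi(d(l,j))\big)\rho_\varepsilon(j,i).\tag{4}$$

For $\varepsilon\le1$ and $t\ge0$ we have $1+\varepsilon t\ge t^\varepsilon$. Definition 1 and the triangle inequality therefore give

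$$\rho_\varepsilon(k,i)\ge\chi(d(k,i))^\varepsilon\qquad(0<\varepsilon\le1).\tag{5}$$

*Definition 5:* The family $\mathscr C$ is *subordinate* to $\chi$ if for every $\varepsilon>0$ there is an $\alpha>0$ such that

$$C(\alpha,\varepsilon):=\sup_{k,i}\frac{\chi_\alpha(d(k,i))}{\rho_\varepsilon(k,i)}<\infty.$$

On a finite graph, every family is subordinate to every $\chi$. On any graph, (5) shows that a power family is subordinate to each of its members $\chi_\beta$ with $\beta>0$.

### B. Decay of the Inverse

Let $|\mathcal Q|_\chi$ denote the scalar matrix with entries $\|[\mathcal Q]_{lj}\|\,\chi(d(l,j))$.

*Lemma 1:* Let $\mathcal M$ have a bounded inverse on $\ell_2$, and put $\mu=\|\mathcal M^{-1}\|$. Let $\chi$ be a coupling characteristic function with $\big\||\mathcal M|_\chi\big\|\le L<\infty$. Then $\varepsilon:=1/(2\mu L)\le1/2$, and

$$\|[\mathcal M^{-1}]_{ki}\|\le\frac{2\mu}{\rho_\varepsilon(k,i)}\qquad\text{for all }k,i\in\mathbb G.$$

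*Proof:* Since $\chi\ge1$, we have $\mu L\ge\mu\|\mathcal M\|\ge1$, so $\varepsilon\le1/2$.

Fix $k$ and $i$. Let $f$ be a unit vector supported at node $i$, and put $z=\mathcal M^{-1}f$. Let $\mathcal W$ be multiplication by the bounded weight

$$w_j=\min\{\rho_\varepsilon(j,i),\,\rho_\varepsilon(k,i)\}.$$

By (4), $w_i=1$ and $w_l\le(1+\varepsilon\chi(d(l,j)))w_j$ for all $l,j$. Using this inequality in both orders, we get

$$|w_j-w_l|\le\varepsilon\chi(d(l,j))\min\{w_j,w_l\}\le\varepsilon\chi(d(l,j))\,w_j.\tag{6}$$

Because $\mathcal W\mathcal Mz=\mathcal Wf=f$, we have

$$\mathcal M\mathcal Wz=f+r,\qquad r_l=\sum_j[\mathcal M]_{lj}(w_j-w_l)z_j.$$

By (6), $|r_l|\le\varepsilon\sum_j(|\mathcal M|_\chi)_{lj}\,|w_jz_j|$, and so $\|r\|\le\varepsilon L\|\mathcal Wz\|$. Hence

$$\|\mathcal Wz\|\le\mu(1+\|r\|)\le\mu+\tfrac12\|\mathcal Wz\|.$$

As $\|\mathcal Wz\|$ is finite, it follows that $\rho_\varepsilon(k,i)|z_k|\le\|\mathcal Wz\|\le2\mu$. Finally, $z_k=[\mathcal M^{-1}]_{ki}f_i$, and $f_i$ is an arbitrary unit vector. ■

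## V. ANALYSIS OF THE QUADRATIC PROGRAMMING PROBLEM

In [1], multipliers are obtained from a duality theorem that requires the positive cone to have an interior point. The positive cone of an infinite-dimensional $\ell_2$ has none. We therefore record some cases in which multipliers do exist. The first is the classical Karush–Kuhn–Tucker theorem.

*Proposition 1:* Let $\tilde{\mathcal G}$ be onto and $b\in\mathbb B$. A Lagrange multiplier exists if $\mathbb G$ is finite, if $\mathcal G$ is block diagonal, or if $\mathcal G$ is onto.

*Proof:* See Section VII-A. ■

Given $\mathcal P,\mathcal G\in\mathcal S_\tau$, we choose the function $\chi$ and the constant $L$ as follows:

$$\begin{aligned}
\chi&=\chi_\tau,& L&=\|\mathcal P\|_\tau+2\sqrt{\|\mathcal G\|_\tau\|\mathcal G^*\|_\tau}&&\text{if }\mathcal G^*\in\mathcal S_\tau,\\
\chi&=\chi_\tau^{1/2},& L&=\sqrt S\,\big(\|\mathcal P\|_\tau+2\|\mathcal G\|_\tau\big)&&\text{otherwise.}
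\end{aligned}\tag{7}$$

The second line is needed because $\|\cdot\|_\tau$ controls only row sums. We can now state the main result.

*Theorem 1:* Let Assumption 1 hold, let $\mathcal P,\mathcal G\in\mathcal S_\tau$ with $\mathcal P$ positive definite, and let $\tilde{\mathcal G}$ be onto. Then

$$\mathcal M=\begin{bmatrix}\mathcal P&\tilde{\mathcal G}^*\\ \tilde{\mathcal G}&0\end{bmatrix}$$

has a bounded inverse. Put $\mu=\|\mathcal M^{-1}\|$ and $\varepsilon=1/(2\mu L)$, with $\chi$ and $L$ as in (7). There are bounded operators $\mathcal K,\mathcal K_0,\mathcal H,\mathcal H_0$, independent of $b$ and $c$, with the following properties.

(a) For every $b\in\mathbb B$ at which a Lagrange multiplier $\lambda$ exists,

$$\bar x_k=\sum_i[\mathcal K]_{ki}b_i+\sum_i[\mathcal K_0]_{ki}c_i,\qquad\lambda_k=\sum_i[\mathcal H]_{ki}b_i+\sum_i[\mathcal H_0]_{ki}c_i.\tag{8}$$

(b) Each $\mathcal Q\in\{\mathcal K,\mathcal K_0,\mathcal H,\mathcal H_0\}$ satisfies

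$$\|[\mathcal Q]_{ki}\|\le\frac{2\mu}{\rho_\varepsilon(k,i)}\le\frac{2\mu}{\chi(d(k,i))^{\varepsilon}}.\tag{9}$$

If $\mathscr C$ is subordinate to $\chi$, then

$$\|[\mathcal Q]_{ki}\|\le\frac{\kappa}{\chi_\alpha(d(k,i))}\qquad\text{for all }\alpha\in[0,\tau_2),\tag{10}$$

where

$$\tau_2=\tfrac12\sup\{\alpha\le\tau:C(\alpha,\varepsilon)<\infty\}\in(0,\tau),\qquad\kappa=2\mu\,C(\tau_2,\varepsilon).$$

For a power family, (10) holds with $\tau_2=\tau/(4\mu L)$ and $\kappa=2\mu$.

*Proof:* The equation $\mathcal M(x,\nu)=(f,g)$ is equivalent to

$$x=\mathcal P^{-1}(f-\tilde{\mathcal G}^*\nu),\qquad\tilde{\mathcal G}\mathcal P^{-1}\tilde{\mathcal G}^*\nu=\tilde{\mathcal G}\mathcal P^{-1}f-g.$$

Since $\tilde{\mathcal G}$ is onto, $\tilde{\mathcal G}^*$ is bounded below. Thus $\tilde{\mathcal G}\mathcal P^{-1}\tilde{\mathcal G}^*$ is positive definite, and $\mathcal M$ has a bounded inverse. Define

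$$\begin{bmatrix}\mathcal K_0&\mathcal K\\ \mathcal H_0&\mathcal H\end{bmatrix}=\begin{bmatrix}\mathcal I&0\\0&\mathcal E^*\end{bmatrix}\mathcal M^{-1}\begin{bmatrix}-\mathcal I&0\\0&\mathcal E\end{bmatrix}.\tag{11}$$

A multiplier vanishes on the inactive constraints, so $\lambda=\mathcal E^*\mathcal E\lambda$. Equation (3) and the active constraints then read $\mathcal M(\bar x,\mathcal E\lambda)=(-c,\mathcal Eb)$. This proves (a).

For (b), group the variables $(x_k,\nu_k)$ at node $k$. Entrywise,

$$|\mathcal M|_\chi\le|\mathcal P|_\chi+|\mathcal G|_\chi+|\mathcal G|_\chi^{\mathsf T}.$$

For $\mathcal A\in\{\mathcal P,\mathcal G\}$, apply (1) with $a_{lj}=\|[\mathcal A]_{lj}\|\chi_\tau(d(l,j))$, whose row sums are at most $\|\mathcal A\|_\tau$.

- In the first case of (7), take $a'_{lj}=a_{lj}$. Its column sums are at most $\|\mathcal A^*\|_\tau$.
- In the second case, take $a'_{lj}=\|[\mathcal A]_{lj}\|\le\|\mathcal A\|_\tau/\chi_\tau(d(l,j))$. Its column sums are at most $S\|\mathcal A\|_\tau$.

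In both cases the matrix in (1) is $|\mathcal A|_\chi$, and we obtain $\big\||\mathcal M|_\chi\big\|\le L$. The outer factors in (11) are block-diagonal contractions, so $\|[\mathcal Q]_{ki}\|\le\|[\mathcal M^{-1}]_{ki}\|$. Lemma 1 and (5) now give (9).

Since $C(\alpha,\varepsilon)$ is nondecreasing in $\alpha$, subordination implies $\tau_2>0$ and $C(\tau_2,\varepsilon)<\infty$. Then (10) follows from the first inequality in (9). For a power family, it follows from the second, because $\chi^\varepsilon\ge\chi_{\varepsilon\tau/2}$. ■

*Corollary 1:* Theorem 4 of [1] holds under its hypotheses as printed.

*Proof:* At $\alpha=0$, Assumption 1 of [1] says that $\mathbb G$ is finite. Hence multipliers exist and every family is subordinate. The conclusions of that theorem are (8) and (10). ■

On a fixed finite graph, the mere existence of $\kappa$ carries no information. The substance lies in the infinite case, and in the fact that the constants in (9) depend only on $\mu$ and $L$.

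When $\mathcal G^*\in\mathcal S_\tau$, the proof does not use Assumption 1, so the growth of the graph is unrestricted. If moreover $\chi_\tau(s)=(1+s)^\tau$ with $\tau\ge1$, convexity gives $1+\varepsilon(1+s)^\tau\ge(1+\varepsilon s)^\tau$. Then (9) yields

$$\|[\mathcal Q]_{ki}\|\le2\mu\,(1+\varepsilon d(k,i))^{-\tau},$$

with no loss in the exponent.

The next result shows that, for the class of problems with $\mathcal G^*\in\mathcal S_\tau$, Theorem 1 covers every graph and every family for which (10) is valid for all data. When $\mathcal G^*\notin\mathcal S_\tau$, we claim only that subordination to $\chi_\tau^{1/2}$ is sufficient.

*Proposition 2:* Suppose that $\mathscr C$ is not subordinate to $\chi_\tau$. Then there is a problem (2) with $\mathcal P=\mathcal I$, $c=0$, $\mathcal G$ invertible and $\mathcal G,\mathcal G^*\in\mathcal S_\tau$, whose gain $\mathcal K$ for the set of all constraints satisfies

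$$\sup_{k,i}\|[\mathcal K]_{ki}\|\,\chi_\alpha(d(k,i))=\infty\qquad\text{for every }\alpha>0.$$

*Proof:* See Section VII-B. ■

## VI. CONCLUSIONS

We derived the locality of the solution and multipliers of a strongly convex QP, with SD couplings and an onto active constraint operator, from one weighted estimate. The argument uses only the invertibility of the optimality system on $\ell_2$ and the Schur test. It proves the theorem of [1] as printed, and it extends the theorem to infinite graphs when multipliers exist and the family is subordinate. For power families it gives the decay margin $\tau/(4\mu L)$ in closed form. It would be of interest to find the exact condition on the family when only the rows of the constraint operator are controlled.

## VII. APPENDIX: THE TWO PROVISOS

Nothing in this section is used in the proof of Theorem 1. In the counterexamples all variables are scalar, and $e_k$ is the unit vector at node $k$.

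### A. Existence of Multipliers

*Proof of Proposition 1:* Put $g=\mathcal P\bar x+c$, and let $h$ satisfy $\tilde{\mathcal G}h\preceq0$. We claim that $\langle g,h\rangle\ge0$.

If $\mathcal Gh$ is finitely supported, then $\bar x+th$ is feasible for small $t>0$, and the claim follows from optimality. This settles the case of finite $\mathbb G$. Otherwise, let $\Pi_n$ be the projection onto the first $n$ nodes. If $\mathcal G$ is block diagonal, put $h_n=\Pi_nh$. If $\mathcal G$ is onto, with bounded right inverse $\mathcal R$, put $h_n=h-\mathcal R(\mathcal I-\Pi_n)\mathcal Gh$. In both cases $\mathcal Gh_n=\Pi_n\mathcal Gh$ and $h_n\to h$. The claim holds for each $h_n$, and hence for $h$.

In particular, $g\perp\ker\tilde{\mathcal G}$. Since $\tilde{\mathcal G}^*$ has closed range, $g=-\tilde{\mathcal G}^*\nu$ for some $\nu\in\ell_2$. Every $y\preceq0$ has the form $\tilde{\mathcal G}h$, so the claim gives $\langle\nu,y\rangle\le0$. Thus $\nu\succeq0$, and $\lambda=\mathcal E^*\nu$ is a multiplier. ■

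*Example 1:* Without multipliers, the solution need not be affine on $\mathbb B$. Let $\mathbb G=\{0,1,2,\dots\}$ with the usual distance, $\chi_\alpha(s)=e^{\alpha s}$, $\mathcal P=\mathcal I$ and $c=-e_1$. For $t\in[0,2]$, impose

$$x_0\le0,\qquad2^{-k}x_1\le2^{-k}(t+1/k)\quad(k\ge1).$$

Then $\mathcal G,\mathcal G^*\in\mathcal S_\tau$ for $0<\tau<\ln2$. The feasible set is $\{x:x_0\le0,\ x_1\le t\}$, so $\bar x=\min\{t,1\}e_1$. For every $t$, only the constraint $x_0\le0$ is active, and $\tilde{\mathcal G}$ is onto. The parameter $b$ is affine in $t$, but $\bar x$ is not.

### B. Necessity of Subordination

*Proof of Proposition 2:* Take $\chi=\chi_\tau$, and choose $\varepsilon$ such that $C(\alpha,\varepsilon)=\infty$ for all $\alpha>0$. For a chain $\gamma$ from $k$ to $i$ and for $0<\alpha\le\tau$, put

$$r_\alpha(\gamma)=\frac{\chi_\alpha(d(k,i))}{\operatorname{cost}(\gamma)}.$$

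This ratio is submultiplicative under concatenation and is at most $1/\varepsilon$ on a single step. Erasing loops lowers the cost, so $r_\alpha$ is unbounded on *simple* chains, meaning those with distinct nodes.

It remains unbounded on simple chains that avoid a given finite set $F$. Suppose instead that $B\ge\max\{1,1/\varepsilon\}$ bounds it on these chains. An arbitrary simple chain has at most $2|F|$ steps that touch $F$, and its other steps form at most $2|F|+1$ subchains that avoid $F$. Then $r_\alpha\le B^{4|F|+1}$ on all simple chains, a contradiction.

We can therefore choose pairwise disjoint simple chains $\gamma_n$, from $k_n$ to $i_n$, with $r_{\tau/n}(\gamma_n)\ge n$. Define

$$[\mathcal T]_{lj}=\big(1+\varepsilon\chi_\tau(d(l,j))\big)^{-1}$$

if $j$ immediately follows $l$ in some $\gamma_n$, and $[\mathcal T]_{lj}=0$ otherwise. Each row and each column has at most one nonzero entry. Hence $\|\mathcal T\|\le1/(1+\varepsilon)$ and $\|\mathcal T\|_\tau,\|\mathcal T^*\|_\tau\le1/\varepsilon$.

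Put $\mathcal G=\mathcal I-\mathcal T$. The inverse $\mathcal G^{-1}=\sum_{m\ge0}\mathcal T^m$ has nonnegative entries, and $[\mathcal G^{-1}]_{k_ni_n}=1/\operatorname{cost}(\gamma_n)$. For $b\preceq0$, the vectors

$$\bar x=\mathcal G^{-1}b,\qquad\lambda=-(\mathcal G^{-1})^*\mathcal G^{-1}b\succeq0$$

satisfy (3) with all constraints active. By convexity, $\bar x$ is optimal.

The compact parameter set $\{0\}\cup\{-e_{i_n}/n:n\ge1\}$ already forces any $\mathcal K$ in (8) to agree with $\mathcal G^{-1}$ in the columns $i_n$. For $n\ge\tau/\alpha$, it follows that

$$[\mathcal K]_{k_ni_n}\,\chi_\alpha(d(k_n,i_n))\ge r_{\tau/n}(\gamma_n)\ge n.\qquad■$$

*Example 2:* Subordination can fail on $\mathbb G=\mathbb Z$, even when $\chi_\alpha^{-1}$ is summable for every $\alpha>0$. Let

$$\phi(s)=\sup_{n\ge1}\min\{s/n,\,n!\},\qquad\chi_\alpha(s)=\exp\big(\min\{\alpha s,\phi(s)\}+\alpha\min\{s,1\}\big).$$

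The function $\min\{\alpha s,\phi(s)\}=\sup_n\min\{\alpha s,s/n,n!\}$ is a supremum of nondecreasing, subadditive, 1-Lipschitz functions vanishing at $0$, and it inherits these properties. Thus $(\chi_\alpha)$ is a one-parameter family, strictly increasing in $\alpha$ for $s>0$.

Directly from the definition, $\phi(n!)=(n-1)!$ and $\phi(n\cdot n!)\ge n!$. For $n\ge6$ and $n!\le s<(n+1)!$, we have

$$\phi(s)\ge(n-1)!\ge\sqrt{(n+1)!}\ge\sqrt s,$$

which proves the summability.

Now fix $\tau>0$, and take $\chi=\chi_\tau$ and $\varepsilon=e^{-\tau}/4$. For $n\ge3$, the chain $0,\,n!,\,2\cdot n!,\dots,n\cdot n!$ has cost at most

$$\big(1+\tfrac14e^{(n-1)!}\big)^n\le2^{-n}e^{n!}.$$

On the other hand, $\chi_\alpha(n\cdot n!)\ge e^{n!}$ once $n\ge1/\alpha$. Hence $C(\alpha,\varepsilon)=\infty$ for every $\alpha>0$, and Proposition 2 applies.
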